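# SHARP RISK BOUNDS AND EXACT RECOVERY FOR ADDITIVE CONCURRENT REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the concurrent regression model in which $N$ i.i.d. responses and their $K$ explanatory processes are recorded on a whole time interval. For coefficient functions of regularity $s$, Brunel, Comte and Duval obtained the squared risk $N^{-2s/(2s+1)}$, while pointwise least squares give the order $1/N$. We go below both. With no smoothness assumption, we build a data-driven estimator with risk $(v+o(1))/N$, and prove that $v$ is the exact minimax constant for conditionally Gaussian noise. The constant $v$ may vanish. We then determine the minimax rate for a class of explanatory processes containing diffusions, counting processes and smooth processes, when the noise is independent of them. Exactly three cases occur. Either a single curve determines the coefficients without error, or the rate is $N^{-\max(2s,\,2\alpha+1)}$, where $\alpha$ is the regularity of the noise, or the rate is $1/N$.

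*Keywords and phrases:* Concurrent regression. Continuous observation. Counting processes. Diffusion processes. Exact minimax constant. Functional data.

## 1. INTRODUCTION

In a concurrent regression, the value of a response curve at time $t$ is explained linearly by the values of $K$ other curves at the same time. We observe $N$ i.i.d. pairs of paths $(X_i,Y_i)$, where $X_i$ takes values in $\mathbb R^K$ and

$$Y_i(t)=b(t)^TX_i(t)+\eta_i(t),\qquad t\in[0,1],\quad i=1,\dots,N.\tag{1}$$

The noise $\eta_i$ is centered given $X_i$, and the aim is to estimate $b=(b_1,\dots,b_K)^T$. Any interval $[0,\tau]$ reduces to $[0,1]$ by scaling.

Our starting point is Brunel, Comte and Duval (2024), [4], where $\eta_i(t)=\sigma(t,X_i(t))\varepsilon_i(t)$, with $\varepsilon_i$ independent of $X_i$ and of unit variance. Their Theorems 1 and 3 bound the risk of projection estimators by a squared bias plus a term of order dimension$/N$. This yields the rate $N^{-2s/(2s+1)}$, where $s$ is the smallest regularity of the $b_j$.

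That rate is presented as optimal in [4] (we refer to the version of 4 June 2024), but the lower bound does not apply. Theorem 2 of [4] requires the covariance operator of the noise to have a bounded inverse, which is impossible because this operator is compact. Corollary 1 of [4] fails for $K=1$ and $X\equiv1$, where the sample mean has risk $\mathbb E\|\eta\|^2/N$ for every $b$.

Indeed, root-$N$ convergence is known for densely or fully observed curves, and we do not claim it as new. See Zhang and Chen (2007), [19], for scalar covariates. Pointwise ridge and least squares estimators in the concurrent model are studied by Manrique *et al.* (2018), [16], Basu and Otto (2026), [2], and Kneip *et al.* (2026), [10]. The last paper also shows that rough covariates help to separate a concurrent effect from a historical one. For scalar covariates and heteroskedastic noise, Guha Niyogi *et al.* (2022), [9], improve on least squares within a class of local linear moment estimators. To our knowledge, the best constant in model (1) was not known, nor was it known when the order $1/N$ can be improved.

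Our contributions are the following.

1. We construct an estimator with risk $(v+o(1))/N$, uniformly on balls of $\mathbb L^2$. It uses no knowledge of the laws of the covariates and of the noise (Theorem 1). The ratio of $v$ to the least squares constant is at most one and can be arbitrarily small.
2. We prove a matching non-asymptotic lower bound for conditionally Gaussian noise (Theorem 2). We also characterize the covariates for which $v=0$ under every independent noise (Corollary 1).
3. For nondegenerate diffusion covariates, one curve determines $b$ exactly. Here $b$ and the independent noise need only be square integrable (Theorem 3).
4. We find the minimax rate for a class of semimartingale covariates (Theorem 4). For Poisson covariates it is $N^{-\max(2s,\,2\alpha+1)}$.

Several ideas come from other settings. Gaining efficiency through additional moment conditions goes back to Cragg (1983), [7], and Chamberlain (1987), [6]. We use Fourier instruments as in Bierens (1982), [3], and regularize as in Carrasco and Florens (2000), [5]. When the response is a semimartingale, regression coefficients are classically read from quadratic covariations or from jumps, see [1], [17] and [14]. In (1) the response is only an $\mathbb L^2$ function, so a different argument is needed. Rates of recovery from noiseless values at random points are studied in [11] and [12]. We apply this idea both to $b$ and to the error of a preliminary estimator.

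Section 2 defines the estimators and Section 3 gives the exact constant. Section 4 treats diffusion and counting covariates. All proofs are in Section 5.

**Notation.** We write $(X,Y,\eta)$ for a generic copy of $(X_i,Y_i,\eta_i)$. All processes are jointly measurable. The norm and scalar product of $\mathbb L^2=\mathbb L^2([0,1])$ and of $(\mathbb L^2)^K$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Euclidean, $\ell^2$ and Hilbert–Schmidt norms are written $|\cdot|$. The operator $x\otimes y$ maps $u$ to $\langle y,u\rangle x$, and $P_F$ is the orthogonal projection on $F$. As in [4], the loss is measured by

$$\|h\|_\Gamma^2=\int_0^1h(t)^T\Gamma(t)h(t)\,dt,\qquad \Gamma(t)=\mathbb E[X(t)X(t)^T].$$

The set of dyadic intervals of length $2^{-l}$, closed on the left, is $\mathcal D_l$, and $t_I$ is the left endpoint of $I$. The positive constants $c,C$ may change from line to line and never depend on the sample size.

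## 2. DEFINITION OF THE ESTIMATORS

**2.1. Assumptions.** Sections 2 and 3 use three conditions.

- $(\mathcal A_S)$ The matrices $\Gamma(t)$ are invertible and $\sup_t|\Gamma(t)^{-1}|<\infty$.
- $(\mathcal A_X)$ $\sup_t\mathbb E|X(t)|^8<\infty$.
- $(\mathcal A_\eta)$ $\mathbb E\int_0^1(1+|X(t)|^4)\,\eta^4(t)\,dt<\infty$ and $\mathbb E[\eta\mid X]=0$.

**Comments.** The first two conditions make $\|\cdot\|$ and $\|\cdot\|_\Gamma$ equivalent. All three follow from the assumptions of the adaptive bound (26) in Theorem 3 of [4]. We need no regularity of the paths of $X$, no product form for the noise and no boundedness of $b$.

**2.2. Pointwise least squares.** Let $\mathcal J$ be a block of $n$ indices and $\Gamma_{\mathcal J}(t)=n^{-1}\sum_{i\in\mathcal J}X_i(t)X_i(t)^T$. Put $B_{\mathcal J}(t)=\Gamma_{\mathcal J}(t)^{-1}$ if all eigenvalues of $\Gamma_{\mathcal J}(t)$ are at least $n^{-1/4}$, and $B_{\mathcal J}(t)=0$ otherwise. Define

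$$\widehat b_{\mathcal J}(t)=B_{\mathcal J}(t)\,\frac1n\sum_{i\in\mathcal J}X_i(t)Y_i(t),\qquad \psi(t)=\Gamma(t)^{-1}X(t)\eta(t).$$

The estimator $\widehat b$ computed on the whole sample is our benchmark.

**Proposition 1.** *Assume $(\mathcal A_S)$ and $(\mathcal A_X)$.*

*(i) Under $(\mathcal A_\eta)$, $N\,\mathbb E\|\widehat b-b\|_\Gamma^2\to\mathbb E\|\psi\|_\Gamma^2$, uniformly on balls of $(\mathbb L^2)^K$.*

*(ii) If $\eta$ is centered and independent of $X$, then $\mathbb E\|\widehat b-b\|_\Gamma^2\le C(\mathbb E\|\eta\|^2+\|b\|^2)/N$, where $C$ depends only on the law of $X$.*

**2.3. The corrected estimator.** Least squares use only the orthogonality of $\eta(t)$ and $X(t)$. However, $\eta(t)$ is orthogonal to every function of the whole path $X$.

Enumerate the functions $\cos(\langle x,f\rangle+qt)$ and $\sin(\langle x,f\rangle+qt)$, where $q\in\mathbb Q$ and $f$ runs over a countable dense subset of $(\mathbb L^2)^K$. Let $g_k(x,t)$ be the $k$-th of them multiplied by $2^{-k}$. Then $g=(g_k)_{k\ge1}$ takes values in the unit ball of $\ell^2$. For a block of size $n$, set

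$$S_{\mathcal J}=\frac1n\sum_{i\in\mathcal J}\int_0^1g(X_i,t)\big(Y_i(t)-\widehat b_{\mathcal J}(t)^TX_i(t)\big)\,dt\in\ell^2.$$

For $N\ge16$, take $n=\lfloor N^{1/4}\rfloor$ and $\rho=1/\log N$. Split the sample into $2n$ blocks of size $n$, numbered $1,\dots,2n$, and a block numbered $0$ of size $N-2n^2$. Write $\widehat b_j,S_j$ for the statistics of block $j$, and let

$$\widehat\Sigma=\sum_{j=1}^nS_j\otimes S_j,\qquad \widehat\Theta'=\sum_{j=1}^n(\widehat b_j-\widehat b_{n+j})\otimes S_j.$$

Let $\widehat\Theta$ be the projection of $\widehat\Theta'$ on the Hilbert–Schmidt ball of radius $1/\rho$. Our estimator is

$$\widetilde b=\widehat b_0-\widehat AS_0,\qquad \widehat A=\widehat\Theta\,(\widehat\Sigma+\rho\,\mathrm{Id})^{-1}.\tag{2}$$

The small blocks learn how the error of least squares is correlated with the residuals. The predictable part of the error is then removed from the large block.

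## 3. STUDY OF THE CORRECTED ESTIMATOR

Throughout this section, $(\mathcal A_S)$, $(\mathcal A_X)$ and $(\mathcal A_\eta)$ are in force.

**3.1. Risk bound on $\widetilde b$.** Call a random variable $\xi\in\mathbb L^2(\mathbb P)$ a *score* if

$$\mathbb E[\xi\eta\mid X]=h_\xi^TX\quad\text{for some deterministic }h_\xi\in(\mathbb L^2)^K.$$

The function $h_\xi$ is unique by $(\mathcal A_S)$. Define

$$v=\sup\Big\{\sum_{j=1}^d\|h_{\xi_j}\|_\Gamma^2:\ d\ge1,\ \xi_1,\dots,\xi_d\text{ scores, orthonormal in }\mathbb L^2(\mathbb P)\Big\}.\tag{3}$$

**Theorem 1.** *We have $v\le\mathbb E\|\psi\|_\Gamma^2$ and, for every $L>0$,*

$$\lim_{N\to\infty}\ \sup_{\|b\|\le L}\Big|N\,\mathbb E\|\widetilde b-b\|_\Gamma^2-v\Big|=0.$$

The limit is taken for a fixed law of $(X,\eta)$, which the estimator does not know.

For independent noise, $v$ is the trace of an inverse information. Let $(\lambda_k,f_k)$ be the positive eigenvalues and the eigenfunctions of the covariance operator of $\eta$. Put $\|f\|_\eta^2=\sum_k\lambda_k^{-1}\langle f,f_k\rangle^2$ on the closed span of the $f_k$, and $\|f\|_\eta=\infty$ elsewhere.

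**Proposition 2.** *If $\eta$ is independent of $X$, then $v$ is the supremum of $\sum_j\|h_j\|_\Gamma^2$ over the finite families that are orthonormal for the quadratic form $\mathcal I(h)=\mathbb E\|h^TX\|_\eta^2$. The empty family contributes $0$.*

**Example.** Let $K=1$ and $X(t)=\zeta_1\cos\omega t+\zeta_2\sin\omega t$, with $\zeta_1,\zeta_2$ independent $\mathcal N(0,1)$. This is one of the covariates considered in [4]. Let $\eta$ be an independent Brownian motion. Then $\Gamma\equiv1$ and $\mathcal I(h)=\|h'\|^2+\omega^2\|h\|^2$, with the constraint $h(0)=0$. Hence

$$v=\sum_{k\ge1}\frac1{\pi^2(k-1/2)^2+\omega^2}=\frac{\tanh\omega}{2\omega},$$

whereas the least squares constant is $1/2$ for every $\omega$.

**3.2. Lower bound.** The infimum below is over all estimators, including those that know the law of $(X,\eta)$.

**Theorem 2.** *Suppose that $\eta$ is Gaussian conditionally on $X$. For all $b^0\in(\mathbb L^2)^K$, $R>0$ and $N\ge1$,*

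$$\inf_{\check b}\ \sup_{\|b-b^0\|_\Gamma\le R}\mathbb E\|\check b-b\|_\Gamma^2\ \ge\ \frac{v}{N+\pi^2v/R^2}.$$

*Consequently, for every $L>0$,*

$$\lim_{N\to\infty}N\,\inf_{\check b}\sup_{\|b\|\le L}\mathbb E\|\check b-b\|_\Gamma^2=v,$$

*and $\widetilde b$ attains this limit.*

This covers the heteroskedastic noise $\sigma(t,X(t))\varepsilon(t)$ of [4] when $\varepsilon$ is Gaussian.

Whether the order $1/N$ is optimal for some independent noise depends on a spectral property of the covariates. Let $\mu_k(h)$ denote the eigenvalues of $\mathbb E[(h^TX)\otimes(h^TX)]$.

**Corollary 1.** *If $\sum_k\sqrt{\mu_k(h)}=\infty$ for every $h\ne0$, then $v=0$ for every noise independent of $X$, so that $\widetilde b$ has risk $o(1/N)$. Otherwise, $v>0$ for some Gaussian noise that is independent of $X$ and has bounded variance function.*

## 4. DIFFUSION AND COUNTING EXPLANATORY PROCESSES

We now look for the rates that lie below $1/N$. In this section **the noise is independent of $X$**, as in the lower bound of [4], and $(\mathcal A_\eta)$ is not assumed.

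**4.1. Admissible explanatory processes.**

$(\mathcal A_J)$ On a filtered space carrying a multidimensional Brownian motion $W$ and a Poisson random measure $\mu$ on $[0,1]\times(\mathbb R^K\setminus\{0\})$ with intensity $\lambda(t,z)\,dt\,\nu(dz)$, the process $X$ is adapted and

$$X(t)=X(0)+\int_0^ta(u)\,du+\int_0^t\varsigma(u)\,dW(u)+J(t),$$

$$J(t)=\int_0^t\!\!\int z\,\big(\mu(du,dz)-\lambda(u,z)\,du\,\nu(dz)\big).$$

Moreover:

- $a$ and $\varsigma$ are progressively measurable, and $|X(0)|+\sup_t(|a(t)|+|\varsigma(t)|)$ has moments of all orders;
- $\lambda$ is bounded above and away from zero, and $\int|z|^p\nu(dz)<\infty$ for all $p\ge2$;
- the kernel of $Q(t)=\varsigma(t)\varsigma(t)^T$ is a fixed subspace $E\subset\mathbb R^K$.

This assumption implies $(\mathcal A_X)$. The rates are governed by the two subspaces

$$E_0=\{u\in E:\ \nu(u^Tz\ne0)<\infty\},\qquad E_1=\{u\in E:\ \nu(u^Tz\ne0)=0\}\subset E_0.$$

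For $u\in E_0$, the process $u^TX$ has no Brownian part and finitely many jumps. We write $D_u$ for $u^TX$ minus the sum of its jumps. For $u\in E_1$ there are no jumps at all.

**Examples.** Suppose that the coordinates of $X$ are independent, have initial values with moments of all orders, and are each of one of the following types, which all appear in [4].

- (D) A diffusion with Lipschitz coefficients and nonvanishing diffusion coefficient.
- (P) An initial value plus a Poisson process whose intensity is bounded above and away from zero.
- (S) A constant or a trigonometric Gaussian process.

Then $E_0$ is spanned by the coordinates of types (P) and (S), and $E_1$ by those of type (S).

**4.2. Exact recovery.** For $I\in\mathcal D_l$, let $H_I$ be the Haar function equal to $-2^{l/2}$ on the left half of $I$ and to $2^{l/2}$ on its right half.

**Theorem 3.** *Assume $(\mathcal A_J)$. There is a measurable map $\Phi$, depending only on the law of $X$, such that*

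$$\Phi(X,Y)=P_{E_0^\perp}b\quad\text{almost surely}$$

*for every $b\in(\mathbb L^2)^K$ and every noise that is independent of $X$ and has paths in $\mathbb L^2$. If $\nu=0$, then for every dyadic interval $A$, almost surely,*

$$\lim_{l\to\infty}12\cdot2^l\sum_{I\in\mathcal D_l,\ I\subset A}\langle X,H_I\rangle\langle Y,H_I\rangle=\int_AQ(t)b(t)\,dt.\tag{4}$$

Thus one curve reveals the coefficient of every covariate of type (D), even if $b$ and $\eta$ are much rougher than $X$. Independence cannot be dropped. For $K=1$, a positive diffusion $X$ and $\eta=X\varepsilon$, the model becomes $Y/X=b+\varepsilon$, which is mean estimation.

**4.3. Upper and lower bounds on rates.** Fix $s,\alpha\ge0$, $L>0$ and an integer $r\ge\max(s,\alpha,1)$. Let $\Pi_l$ be the orthogonal projection on the functions that are polynomials of degree less than $r$ on each $I\in\mathcal D_l$. Define

$$\mathcal W(s,L)=\{b:\ \|b\|\le L,\ \ \|b-\Pi_lb\|\le L2^{-ls}\text{ for all }l\ge0\}.$$

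This class contains Sobolev and Hölder balls of order $s$. Let $\mathcal E(\alpha,L)$ be the set of laws of centered noises such that

$$\mathbb E\|\eta\|^2\le L^2,\qquad \mathbb E\|\eta-\Pi_l\eta\|^2\le L^22^{-2l\alpha}\text{ for all }l\ge0.$$

The values $s=0$ and $\alpha=0$ impose no regularity. For a fixed law of $X$, the minimax risk is

$$\mathcal R_N=\inf_{\check b}\ \sup_{b\in\mathcal W(s,L)}\ \sup_{\mathcal L(\eta)\in\mathcal E(\alpha,L)}\mathbb E\|\check b-b\|_\Gamma^2.$$

The lower bounds, and only they, use one more condition. It holds in all the examples above.

$(\mathcal A_D)$ For every $u\in E_0$, $D_u$ has paths of class $C^{r+1}$ and $\mathbb E\|D_u\|_{C^{r+1}}^2<\infty$.

**Theorem 4.** *Assume $(\mathcal A_S)$, $(\mathcal A_J)$ and $(\mathcal A_D)$. The following holds for all $N\ge1$, with constants depending only on $r,s,\alpha,L$ and the law of $X$.*

*(a) If $E_0=\{0\}$, then $\mathcal R_N=0$.*

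*(b) If $E_0\ne\{0\}$ and $E_1=\{0\}$, then $c\,N^{-\max(2s,\,2\alpha+1)}\le\mathcal R_N\le C\,N^{-\max(2s,\,2\alpha+1)}$.*

*(c) If $E_1\ne\{0\}$, then $c/N\le\mathcal R_N\le C/N$.*

The lower bounds are obtained with stationary Gaussian noise, so they hold within the homoskedastic model of [4].

For $\alpha=1/2$, they also hold when the noise is known to be one of the two processes of Corollary 1 in [4], namely a Brownian motion on $[1,2]$ or a stationary Ornstein–Uhlenbeck process. With either noise and Poisson covariates, the exact rate is $N^{-2\max(s,1)}$. In particular it is $N^{-2}$ when $b$ is only square integrable.

The estimator in (b) uses the law of $X$ and needs to know which of $s$ and $\alpha+1/2$ is larger. Cases (a) and (b) rely on observing the paths in continuous time, which is the setting of [4].

## 5. PROOFS

**5.1. Linearization and proof of Proposition 1.** Set

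$$M(t)=\mathbb E[g(X,t)X(t)^T],\qquad Z=\int_0^1g(X,t)\eta(t)\,dt-\int_0^1M(t)\psi(t)\,dt.$$

Under the assumptions of Section 2.1, $\psi$ and $Z$ are centered and have finite fourth moments. A bar denotes an average over the block under consideration.

**Lemma 1.** *For a block of size $n$, uniformly over $\|b\|\le L$,*

$$\mathbb E\|\widehat b_{\mathcal J}-b-\bar\psi\|^2+\mathbb E|S_{\mathcal J}-\bar Z|^2\le Cn^{-3/2}.$$

*Proof.* For i.i.d. centered variables in a Hilbert space, expanding the fourth power gives $\mathbb E|\bar U|^4\le3n^{-2}\mathbb E|U|^4$. Let $M_{\mathcal J}$ be the empirical version of $M$. Then

$$\sup_t\mathbb E|\Gamma_{\mathcal J}(t)-\Gamma(t)|^4+\sup_t\mathbb E|M_{\mathcal J}(t)-M(t)|^4+\int_0^1\mathbb E|\bar\psi(t)|^4dt\le Cn^{-2}.\tag{5}$$

Write $B=B_{\mathcal J}$. By $(\mathcal A_S)$ and Markov's inequality, $\sup_t\mathbb P(B(t)=0)\le Cn^{-2}$. We have $|B|\le Cn^{1/4}$ and

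$$B-\Gamma^{-1}=B(\Gamma-\Gamma_{\mathcal J})\Gamma^{-1}-\Gamma^{-1}\mathbf 1_{B=0}.$$

Therefore

$$\sup_t\mathbb E|B(t)-\Gamma(t)^{-1}|^4\le C/n.\tag{6}$$

Next,

$$\widehat b_{\mathcal J}-b=B\Gamma\bar\psi-b\mathbf 1_{B=0}=\bar\psi+(B-\Gamma^{-1})\Gamma\bar\psi-b\mathbf 1_{B=0}.$$

The second expression, (5), (6) and the Cauchy–Schwarz inequality bound the first term of the lemma. The first expression and the inequality $\|b\mathbf 1_{B=0}\|^4\le L^2\|b\mathbf 1_{B=0}\|^2$ give $\mathbb E\|\widehat b_{\mathcal J}-b\|^4\le C/n$. Finally,

$$S_{\mathcal J}-\bar Z=-\int_0^1(M_{\mathcal J}-M)(\widehat b_{\mathcal J}-b)-\int_0^1M(\widehat b_{\mathcal J}-b-\bar\psi).$$

The first integral has second moment at most $C(n^{-2}n^{-1})^{1/2}$. The second has second moment at most $Cn^{-3/2}$, because $M$ is bounded. $\square$

Proposition 1(i) follows from Lemma 1. For (ii), conditioning on the covariates gives, for almost every $t$,

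$$\mathbb E|\widehat b(t)-b(t)|^2=\frac{\mathbb E\eta^2(t)}N\,\mathbb E\,\mathrm{Tr}B(t)+|b(t)|^2\,\mathbb P(B(t)=0).$$

The bounds on $B$ above involve only $X$. Integrating in $t$ proves (ii). $\square$

**5.2. The constant $v$ and proof of Proposition 2.** Let $\mathcal Z\subset\mathbb L^2(\mathbb P)$ be the closed span of the coordinates of $Z$. For an orthonormal basis $(\zeta_k)$ of $\mathcal Z$, put

$$\psi^*=\psi-\sum_k\mathbb E[\psi\zeta_k]\,\zeta_k.$$

Each coordinate of $\psi^*$ is the projection on $\mathcal Z^\perp$ of the corresponding coordinate of $\psi$.

**Lemma 2.** *The set of scores is $\mathcal Z^\perp$. For every score, $h_\xi=\mathbb E[\xi\psi]=\mathbb E[\xi\psi^*]$. Moreover, $v=\mathbb E\|\psi^*\|_\Gamma^2\le\mathbb E\|\psi\|_\Gamma^2$.*

*Proof.* If $\xi$ is a score, then $\mathbb E[\xi\psi]=\Gamma^{-1}\mathbb E[XX^T]h_\xi=h_\xi$. Hence an arbitrary $\xi\in\mathbb L^2(\mathbb P)$ is a score if and only if the integrable function

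$$F(X,t)=\mathbb E[\xi\eta\mid X](t)-X(t)^T\mathbb E[\xi\psi](t)$$

vanishes. By the definition of $Z$,

$$\mathbb E[\xi Z]=\mathbb E\int_0^1g(X,t)F(X,t)\,dt.$$

This is zero if and only if the finite signed measure $F(x,t)\,\mathbb P_X(dx)\,dt$ has a Fourier transform vanishing on our dense subset of $(\mathbb L^2)^K\times\mathbb R$. Fourier transforms on a separable Hilbert space are continuous and determine the measure, so this is equivalent to $F=0$.

The scores therefore form $\mathcal Z^\perp$. By (3), $v$ is the squared Hilbert–Schmidt norm of $\xi\mapsto\mathbb E[\xi\psi^*]$ on $\mathcal Z^\perp$. Parseval's identity gives $v=\mathbb E\|\psi^*\|_\Gamma^2$. $\square$

To prove Proposition 2, put $\gamma_k=\lambda_k^{-1/2}\langle\eta,f_k\rangle$. Let $\mathcal G$ be the closed space of variables $\xi=\sum_k\chi_k(X)\gamma_k$ with $\mathbb E\xi^2=\sum_k\mathbb E\chi_k^2<\infty$.

Every $\xi\in\mathcal G^\perp$ is a score with $h_\xi=0$. For $\xi\in\mathcal G$, we have $\mathbb E[\xi\eta\mid X]=\sum_k\sqrt{\lambda_k}\chi_k(X)f_k$. Thus $\xi\mapsto h_\xi$ is an isometry from the scores lying in $\mathcal G$ onto $\{h:\mathcal I(h)<\infty\}$, equipped with $\mathcal I$. The Hilbert–Schmidt norm in (3) can be computed on these scores alone, which is the claim. $\square$

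**5.3. Proof of Theorem 1.** Let $\Sigma=\mathbb E[Z\otimes Z]$, $\Theta=\mathbb E[\psi\otimes Z]$ and $A_\rho=\Theta(\Sigma+\rho\,\mathrm{Id})^{-1}$. Take $N$ so large that $|\Theta|\le1/\rho$. All bounds below are uniform over $\|b\|\le L$.

In the sums defining $\widehat\Sigma$ and $\widehat\Theta'$, replace $S_j$ by $\bar Z_j$ and $\widehat b_j-b$ by $\bar\psi_j$. By Lemma 1 and Cauchy–Schwarz, the expected norm of the change is at most $Cn\cdot n^{-3/4}n^{-1/2}$. The new sums have expectations $\Sigma$ and $\Theta$. Each consists of $n$ independent terms with second moments $O(n^{-2})$. Projecting $\widehat\Theta'$ on the ball does not increase its distance to $\Theta$, so

$$\mathbb E|\widehat\Sigma-\Sigma|+\mathbb E|\widehat\Theta-\Theta|\le Cn^{-1/4}.$$

The resolvent identity gives

$$|\widehat A-A_\rho|\le\rho^{-1}|\widehat\Theta-\Theta|+\rho^{-2}|\Theta|\,|\widehat\Sigma-\Sigma|.$$

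Since also $|\widehat A-A_\rho|\le2\rho^{-2}$, we obtain $\mathbb E|\widehat A-A_\rho|^2\le C\rho^{-4}n^{-1/4}\to0$.

Now decompose

$$\widetilde b-b=(\bar\psi_0-A_\rho\bar Z_0)+(\widehat b_0-b-\bar\psi_0)-A_\rho(S_0-\bar Z_0)-(\widehat A-A_\rho)S_0.$$

By Lemma 1, the second and third terms have second moments $O(\rho^{-2}N^{-3/2})$. The last has second moment $o(1/N)$, because $\widehat A$ is independent of $S_0$ and $\mathbb E|S_0|^2\le C/N$. The first term has expected squared $\Gamma$-norm

$$\frac{\mathbb E\|\psi-A_\rho Z\|_\Gamma^2}{N-2n^2}.$$

Let $(\sigma_k,u_k)$ be the positive eigenvalues and the eigenvectors of $\Sigma$. The variables $\zeta_k=\sigma_k^{-1/2}\langle Z,u_k\rangle$ form an orthonormal basis of $\mathcal Z$, and

$$A_\rho Z=\sum_k\frac{\sigma_k}{\sigma_k+\rho}\,\mathbb E[\psi\zeta_k]\,\zeta_k.$$

By dominated convergence, $\psi-A_\rho Z\to\psi^*$ in quadratic mean as $\rho\to0$. Lemma 2 concludes the proof. $\square$

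**5.4. Proof of Theorem 2.** We may assume $v>0$. Let $(v_j,e_j)$ be the positive eigenvalues and the eigenfunctions of the covariance operator of $\psi^*$, for the scalar product $\langle\cdot,\cdot\rangle_\Gamma$. By Lemma 2, $\sum_jv_j=v$, and the variables $\xi_j=v_j^{-1/2}\langle\psi^*,e_j\rangle_\Gamma$ are orthonormal scores with $h_{\xi_j}=\sqrt{v_j}\,e_j$.

Fix $d$ of them, and put $\xi=(\xi_1,\dots,\xi_d)^T$ and $V(X)=\mathbb E[\xi\xi^T\mid X]$. Each $\xi_j$ is a limit in $\mathbb L^2(\mathbb P)$ of variables of the form $\langle f(X),\eta\rangle$. Along a subsequence, this convergence also holds conditionally on $X$, almost surely. Hence $(\xi,\eta)$ is centered and jointly Gaussian given $X$.

By the Cameron–Martin formula (see [15]), the density

$$\exp\big(\theta^T\xi-\tfrac12\theta^TV(X)\theta\big),\qquad\theta\in\mathbb R^d,$$

preserves the law of $X$ and shifts $\eta$ by $\mathbb E[(\theta^T\xi)\eta\mid X]=\sum_j\theta_j\sqrt{v_j}\,e_j^TX$. It is thus the likelihood of $(X,Y-X^Tb^0)$ in the submodel

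$$b_\theta=b^0+\sum_{j\le d}\theta_j\sqrt{v_j}\,e_j.$$

Under $\theta$, the gradient $\xi-V(X)\theta$ of the log-likelihood is $\mathcal N(0,V(X))$ given $X$. The Fisher information of one observation is therefore $\mathbb EV(X)=\mathrm{Id}$.

Let $\varrho=R/\sqrt v$. Draw the $\theta_j$ independently with density $\varrho^{-1}\cos^2(\pi x/(2\varrho))$ on $[-\varrho,\varrho]$. This density has Fisher information $\pi^2/\varrho^2$, and $\|b_\theta-b^0\|_\Gamma\le R$ on the support of the prior.

The van Trees inequality [8] bounds the Bayes quadratic risk for each $\theta_j$ from below by the inverse of the sum of the sample and prior informations, that is, by $(N+\pi^2/\varrho^2)^{-1}$. By Bessel's inequality, the Bayes risk of any $\check b$ is at least $\sum_{j\le d}v_j/(N+\pi^2v/R^2)$. Taking the supremum over $d$ proves the lower bound. The limit follows from Theorem 1 and the equivalence of the norms. $\square$

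**5.5. Proof of Corollary 1.** For $h\ne0$, let $(\mu_k,f_k)$ now be the positive eigenvalues and the eigenfunctions of $\mathbb E[(h^TX)\otimes(h^TX)]$. The variables $\chi_k=\mu_k^{-1/2}\langle h^TX,f_k\rangle$ are orthonormal.

Suppose that $\eta$ is independent of $X$ and $v>0$. Then some score $\xi$ has $h=h_\xi\ne0$. The variables $\chi_k\langle\eta,f_k\rangle$ are orthogonal, so for every $d$,

$$\sum_{k\le d}\sqrt{\mu_k}=\mathbb E\Big[\xi\sum_{k\le d}\chi_k\langle\eta,f_k\rangle\Big]\le\big(\mathbb E\xi^2\ \mathbb E\|\eta\|^2\big)^{1/2}.$$

Conversely, suppose that $\sum_k\sqrt{\mu_k}<\infty$ for some $h\neq0$. Take $\gamma_k$ i.i.d. $\mathcal N(0,1)$ and independent of $X$, and set

$$\eta'=\sum_k\mu_k^{1/4}\gamma_kf_k,\qquad \xi=\sum_k\mu_k^{1/4}\gamma_k\chi_k.$$

Both series converge in quadratic mean, and $\mathbb E[\xi\eta'\mid X]=h^TX$. Choose a set $A$ on which the variance of $\eta'$ is bounded and such that $h\mathbf 1_A\ne0$. The noise $\eta=\eta'\mathbf 1_A$ satisfies $(\mathcal A_\eta)$, and $\xi$ is a score with $h_\xi=h\mathbf 1_A$. Hence $v>0$. $\square$

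**5.6. Proof of Theorem 3.** The map constructed below does not depend on $(b,\eta)$. By independence and Fubini's theorem, we may therefore take $\eta\in\mathbb L^2$ deterministic.

*5.6.1. The Brownian directions.* The process $J$ is a measurable function of $X$, being a limit of compensated sums of its jumps. So $X^0=X-J$ is observed. Put $\delta=2^{-l}$ and $x_I=\langle X^0,H_I\rangle$. We prove that, for each dyadic interval $A$,

$$12\,\delta^{-1}\sum_{I\in\mathcal D_l,\ I\subset A}x_I\langle Y,H_I\rangle\longrightarrow\int_AQb\quad\text{a.s.}\tag{7}$$

The limit is taken along a sequence of levels depending only on $(\lambda,\nu)$, and along all levels if $\nu=0$.

Truncating $X(0)$, $a$ and $\varsigma$ at a high level leaves the paths unchanged on an event of probability arbitrarily close to one. We may thus suppose that they are bounded.

Let $\Lambda_I(t)=\delta^{-1/2}\mathrm{dist}(t,\partial I)$ on $I$ and $\Lambda_I=0$ elsewhere, so that $\int\Lambda_I^2=\delta^2/12$. Integration by parts gives

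$$x_I=m_I+r_I,\qquad m_I=\int_I\Lambda_I\,\varsigma\,dW,\qquad|r_I|\le C\delta^{3/2}.$$

Put $\omega_I=\sup_I|X^0-X^0(t_I)|$ and $\omega_I'=\sup_I|J-J(t_I)|$. Then $|x_I|\le\delta^{1/2}\omega_I$. For $p\ge1$, the Burkholder–Davis–Gundy inequality gives

$$\mathbb E|m_I|^p\le C_p\delta^p,\qquad\mathbb E[\omega_I^p\mid\mathcal F_{t_I}]\le C_p\delta^{p/2}.$$

Let $b_I$ be the mean of $b$ on $I$, and let $b^{(l)}$ be the corresponding step function. It converges to $b$ in $\mathbb L^2$. We decompose

$$\langle Y,H_I\rangle=x_I^Tb_I+q_I+y_I+y_I',$$

where

$$q_I=\langle b,H_I\rangle^TX(t_I)+\langle\eta,H_I\rangle,$$

$$y_I=\big\langle(b-b_I)^T(X^0-X^0(t_I)),H_I\big\rangle,\qquad y_I'=\big\langle b^T(J-J(t_I)),H_I\big\rangle.$$

• *The main term.* Consider $\delta^{-1}\sum_Ix_Ix_I^Tb_I$. Replacing $x_Ix_I^T$ by $m_Im_I^T$ makes an error of expected norm at most $C\delta^{3/2}\sum_I|b_I|\le C\delta^{1/2}\|b\|$.

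The matrices $m_Im_I^T-\int\Lambda_I^2Q$ are martingale differences. Replacing $m_Im_I^T$ by $\int\Lambda_I^2Q$ therefore makes an error of second moment at most $C\delta^2\sum_I|b_I|^2\le C\delta\|b\|^2$. Both bounds are summable in $l$, so both errors vanish almost surely.

After multiplication by $12$, there remains $\int_Aw_lQb^{(l)}$, where $w_l=12\delta^{-1}\sum_I\Lambda_I^2$. The function $w_l$ lies in $[0,3]$ and has mean one on each $I$, so it converges weakly to $1$ in $\mathbb L^2(A)$. The integral thus tends to $\int_AQb$.

• *The term in $q_I$.* The variable $q_I$ is $\mathcal F_{t_I}$-measurable. Using martingale orthogonality for $m_I$ and Cauchy–Schwarz for $r_I$,

$$\mathbb E\Big|\delta^{-1}\sum_Ix_Iq_I\Big|^2\le C\sum_I\mathbb Eq_I^2\le C\sum_{I\in\mathcal D_l}\big(|\langle b,H_I\rangle|^2+\langle\eta,H_I\rangle^2\big).$$

By Bessel's inequality, the sum of the right side **over all levels** is at most $C(\|b\|^2+\|\eta\|^2)$. This term therefore tends to zero almost surely, with no regularity of $b$ or $\eta$.

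• *The term in $y_I$.* By Cauchy–Schwarz,

$$\Big|\delta^{-1}\sum_Ix_Iy_I\Big|\le\|b-b^{(l)}\|\,\Big(\delta^{-1}\sum_I\omega_I^4\Big)^{1/2}.$$

We have $\delta^{-1}\sum_I\mathbb E[\omega_I^4\mid\mathcal F_{t_I}]\le C$. The difference between this sum and $\delta^{-1}\sum_I\omega_I^4$ is a sum of martingale differences, with second moment at most $C\delta$. The last factor is thus almost surely bounded in $l$, and the term tends to zero.

• *The term in $y_I'$.* We have $|y_I'|\le\delta^{-1/2}\omega_I'\int_I|b|$. Hölder's inequality yields

$$\mathbb E\Big|\delta^{-1}\sum_Ix_Iy_I'\Big|\le C\kappa_l\|b\|,\qquad\kappa_l=\delta^{-1/2}\max_{I\in\mathcal D_l}\big(\mathbb E[(\omega_I')^{4/3}]\big)^{3/4}.$$

Doob's inequality gives $\mathbb E(\omega_I')^2\le C\delta$. Separating the jumps at an arbitrary size $\epsilon>0$ gives

$$\mathbb E\omega_I'\le C\Big(\delta\int_{|z|\le\epsilon}|z|^2\nu(dz)\Big)^{1/2}+C\delta\int_{|z|>\epsilon}|z|\,\nu(dz).$$

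Hence $\max_I\mathbb E\omega_I'=o(\delta^{1/2})$. The $\mathbb L^{4/3}$ norm is at most the geometric mean of the $\mathbb L^1$ and $\mathbb L^2$ norms, so $\kappa_l\to0$. Choose levels along which $\kappa_l$ is summable. Along them, this term tends to zero almost surely. It is absent if $\nu=0$.

This proves (7) and (4). The integrals over dyadic intervals determine the function $Qb$. Applying (7) with the coordinates of $X$ in place of $Y$ determines $Q$. Multiplying $Qb$ by the pseudo-inverse of $Q$ gives $P_{E^\perp}b$.

*5.6.2. Values at jump times.* From now on, represent each $f\in\mathbb L^2$ by $f(t)=\lim_{h\downarrow0}h^{-1}\int_t^{t+h}f$, with value zero where the limit does not exist.

The jump times almost surely avoid any given Lebesgue null set. So every jump time $T$ is a Lebesgue point of both $b$ and $\eta$. As $X$ is càdlàg, the right and left averages of $Y$ at $T$ converge to

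$$b(T)^TX(T)+\eta(T)\quad\text{and}\quad b(T)^TX(T-)+\eta(T).$$

Taking the difference shows that

$$z^Tb(T)\text{ is observed at every jump }(T,z)\text{ of }X.\tag{8}$$

*5.6.3. Directions with infinitely many jumps.* Let $\mathcal K$ be the set of $u\in\mathbb R^K$ for which $u^Tb$ is almost surely given by a measurable function of $(X,Y)$, the same for all $(b,\eta)$. This is a linear space containing $E^\perp$. Put $F=\mathcal K^\perp\subset E$. It suffices to prove that $\nu(P_Fz\ne0)<\infty$, since then $F\subset E_0$ and $E_0^\perp\subset\mathcal K$.

Suppose the contrary, and write $w(z)=P_Fz/|P_Fz|$ when $P_Fz\neq0$. Since $P_{\mathcal K}b$ is observed, (8) shows that $w(z)^Tb(T)$ is observed at these jumps.

By compactness, there is a unit vector $w_0\in F$ such that $\nu(|w(z)-w_0|\le1/k)=\infty$ for every $k$. As $\nu$ is $\sigma$-finite, this set contains a set $U_k$ with $k^2\le\nu(U_k)<\infty$. For a dyadic interval $A$, consider the statistic

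$$\frac1{\nu(U_k)}\sum_{\text{jumps }(T,z)\in A\times U_k}\frac{w(z)^Tb(T)}{\lambda(T,z)}.$$

Its mean is within $\|b\|/k$ of $\int_Aw_0^Tb$, and its variance is at most $C\|b\|^2/k^2$. It therefore converges almost surely to $\int_Aw_0^Tb$. Hence $w_0\in\mathcal K\cap F=\{0\}$, a contradiction. $\square$

**5.7. Proof of the upper bounds in Theorem 4.** Part (a) follows from Theorem 3, and the upper bound in (c) from Proposition 1(ii). We prove the upper bound in (b). We may take $N$ large, since the zero estimator has bounded risk.

*5.7.1. Reduction.* Recover $P_{E_0^\perp}b$ from the first curve and subtract its contribution from all responses.

Since $E_1=\{0\}$, the support of the image of $\nu$ under $P_{E_0}$ spans $E_0$. Choose a basis $(z_j)$ of $E_0$ in this support. Take as new covariates the coordinates of $P_{E_0}X$ in this basis, and as new coefficients the functions $z_j^Tb$. This preserves $(\mathcal A_S)$ and the moment bounds, and changes the loss and the radius $L$ only by constant factors. We keep the notation $X,b,K$, and write $(e_j)$ for the canonical basis.

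Fix $\epsilon\in(0,1/6]$, to be chosen below. Let $\mathcal T_j$ be the set of times at which one of the $N$ covariate paths has a jump $z_T$ with $|z_T-e_j|\le\epsilon$. The $\mathcal T_j$ are independent Poisson processes with intensities between $cN$ and $CN$. Put $\mathcal T=\bigcup_j\mathcal T_j$.

Almost surely, each $T\in\mathcal T$ is a Lebesgue point of $b$ and of all the $\eta_i$. So (1) holds at $T$ for every $i$, and $z_T^Tb(T)$ is observed by (8).

*5.7.2. Local interpolation.* Cut a dyadic interval $I$ into $2r$ equal pieces. Call $I$ *good* if every piece meets every $\mathcal T_j$. In that case, take as *nodes* the first point of each $\mathcal T_j$ in each odd-numbered piece.

For each $j$, this gives $r$ nodes separated by at least $|I|/(2r)$. By Lagrange's formula, there is $C_0=C_0(r,K)\ge1$ such that every $\mathbb R^K$-valued polynomial $p$ of degree less than $r$ satisfies

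$$\sup_I|p|\le C_0\max_j\ \max_{\text{nodes }T\in\mathcal T_j}|p_j(T)|.$$

Take $\epsilon=1/(6C_0)$. If vectors $w_T$ satisfy $|w_T-e_j|\le3\epsilon$ for $T\in\mathcal T_j$, it follows that

$$\sup_I|p|\le2C_0\max_{\text{nodes }T}|w_T^Tp(T)|.$$

Hence, for any function $f$, the $Kr$ equations $w_T^T\widehat f_I(T)=w_T^Tf(T)$ at the nodes define a unique polynomial $\widehat f_I$ of degree less than $r$. Applying the last inequality to $\widehat f_I-\Pi_lf$, where $I\in\mathcal D_l$, gives

$$\int_I|\widehat f_I-f|^2\le C\Big(\int_I|f-\Pi_lf|^2+|I|\sum_{T\in\mathcal T\cap I}|f-\Pi_lf|^2(T)\Big).\tag{9}$$

*5.7.3. An event of high probability.* For a fixed level $l_0$, let $\underline t=t_I$ when $t\in I\in\mathcal D_{l_0}$, and put

$$G(t)=\frac1N\sum_{i=1}^NX_i(\underline t)X_i(t)^T.$$

By $(\mathcal A_S)$, there is $\epsilon'>0$ such that $|G(t)-\Gamma(\underline t)|\le\epsilon'$ implies that $G(t)$ is invertible and

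$$|\Xi(t)-\mathrm{Id}|\le\epsilon,\qquad\text{where }\Xi(t)=G(t)^{-1}\Gamma(\underline t).$$

For $t\in I\in\mathcal D_{l_0}$,

$$|G(t)-\Gamma(t_I)|\le|G(t_I)-\Gamma(t_I)|+\frac1N\sum_i|X_i(t_I)|\sup_I|X_i-X_i(t_I)|.$$

The last average has expectation at most $C2^{-l_0/2}$. Fix $l_0$ so that this is at most $\epsilon'/3$.

Let $\Omega$ be the event that $\sup_t|G(t)-\Gamma(\underline t)|\le\epsilon'$ and that all intervals of $\mathcal D_{l_0}$ are good. The first requirement involves finitely many i.i.d. averages with moments of all orders. The second fails with exponentially small probability. Rosenthal's inequality thus gives $\mathbb P(\Omega^c)\le C_qN^{-q}$ for every $q$. We estimate the remaining coefficients by zero on $\Omega^c$, at a cost $O(N^{-q})$.

*5.7.4. Global reconstruction.* On $\Omega$, start from $\mathcal D_{l_0}$. Split an interval whenever both its halves are good and its level is less than $l_N=\lceil\log_2N\rceil$. The final partition $\mathcal P$ consists of good intervals. Given vectors $w_T$ as above, let $\widehat f=\widehat f_I$ on each $I\in\mathcal P$.

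Write $\mathbb E_\eta$ for integration over the noises, with the covariates held fixed.

**Lemma 3.** *Let $f$ be a possibly random function. Suppose that, on $\Omega$, for $l\ge l_0$ and $t$ outside a deterministic null set,*

$$\mathbb E_\eta|f-\Pi_lf|^2(t)\le d_l(t),$$

*where $d_l$ is deterministic and $\int_0^1d_l\le\kappa2^{-2l\gamma}$, with $\gamma\ge0$. Then $\mathbb E[\|\widehat f-f\|^2\mathbf 1_\Omega]\le C\kappa N^{-2\gamma}$.*

*Proof.* For $I\in\mathcal D_l$ with $l<l_N$, let $F_I$ be the event that one of the halves of $I$ is not good. For $l=l_N$, let $F_I$ be the sure event. In both cases,

$$\{I\in\mathcal P\}\subset F_I,\qquad\mathbb P(F_I)\le Ce^{-cN|I|}.$$

The Mecke formula ([13], Theorem 4.1) states that a Poisson process $\mathcal N$ with intensity measure $\mathfrak m$ satisfies, for $\varphi\ge0$,

$$\mathbb E\sum_{x\in\mathcal N}\varphi(x,\mathcal N)=\int\mathbb E\,\varphi(x,\mathcal N\cup\{x\})\,\mathfrak m(dx).$$

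Adding a point to some $\mathcal T_j$ cannot increase $\mathbf 1_{F_I}$. Hence

$$\mathbb E\Big[\mathbf 1_{F_I}\sum_{T\in\mathcal T\cap I}d_l(T)\Big]\le CN\,\mathbb P(F_I)\int_Id_l.$$

Apply $\mathbb E_\eta$ to (9), sum over $I\in\mathcal P$ and take expectations. This gives

$$\mathbb E[\|\widehat f-f\|^2\mathbf 1_\Omega]\le C\kappa\sum_{l=l_0}^{l_N}2^{-2l\gamma}(1+N2^{-l})e^{-cN2^{-l}}\le C\kappa N^{-2\gamma}.$$

The last step holds because the numbers $N2^{-l}$ form a geometric sequence bounded below by $1/2$. $\square$

*5.7.5. The two estimators.* First take $f=b$, $w_T=z_T$ and $d_l=|b-\Pi_lb|^2$. The values $w_T^Tf(T)$ are observed, and Lemma 3 gives an estimator with risk at most $CN^{-2s}$.

For the second estimator, define on $\Omega$

$$b^\circ(t)=G(t)^{-1}\frac1N\sum_iX_i(\underline t)Y_i(t)=b(t)+\Xi(t)f(t),\qquad f(t)=\Gamma(\underline t)^{-1}\frac1N\sum_iX_i(\underline t)\eta_i(t).$$

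The weights of the $\eta_i$ in $f$ are constant on each interval of $\mathcal D_{l_0}$. They therefore commute with $\Pi_l$ for $l\ge l_0$, so that $f$ inherits the regularity of the noise. As the $\eta_i$ are independent and centered, for almost every $t$,

$$\mathbb E_\eta|f-\Pi_lf|^2(t)\le\frac CN\,\mathrm{Tr}\,G(\underline t)\ \mathbb E(\eta-\Pi_l\eta)^2(t).$$

The trace is bounded on $\Omega$. So Lemma 3 applies with $\gamma=\alpha$ and $\kappa=CL^2/N$.

Take $w_T=\Xi(T)^Tz_T$. For $T\in\mathcal T_j$ we have $|w_T-e_j|\le3\epsilon$, and

$$w_T^Tf(T)=z_T^Tb^\circ(T)-z_T^Tb(T)$$

is observed. The estimator $b^\circ-\Xi\widehat f$ has error $\Xi(f-\widehat f)$, and hence risk at most $CN^{-2\alpha-1}$.

Use the first estimator if $s\ge\alpha+1/2$, and the second otherwise. $\square$

**5.8. Proof of the lower bounds in Theorem 4.** We return to the original coordinates. In case (b), take a unit vector $u\in E_0$ and $m=N$. In case (c), take a unit vector $u\in E_1$ and $m=1$. Both bounds follow from

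$$\mathcal R_N\ge c\min\big(m^{-2s},\,m^{-2\alpha}/N\big).\tag{10}$$

We use the standard bound $\|f-\Pi_lf\|\le\min(\|f\|,C2^{-lr}\|f^{(r)}\|)$, together with $\min(1,x^r)\le x^\gamma$ for $0\le\gamma\le r$.

• *The hypotheses.* Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$. For $1\le k\le m$, the function $\phi_k(t)=\sqrt m\,\phi(mt-k+1)$ is supported in $I_k=((k-1)/m,k/m)$. For $\theta\in\{0,1\}^m$, let

$$b_\theta=\beta\sum_{k=1}^m\theta_k\phi_k\,u,\qquad\beta^2=\frac{c_0}m\min\big(m^{-2s},\,m^{-2\alpha}/N\big).$$

Then $\|b_\theta\|^2\le c_0m^{-2s}$ and $\|b_\theta^{(r)}\|^2\le Cc_0m^{2r-2s}$. So $b_\theta\in\mathcal W(s,L)$ if $c_0$ is small.

• *The noise.* Let $\eta$ be the centered stationary Gaussian process of period one whose covariance eigenvalue at frequency $j\in\mathbb Z$ is

$$c_1m^{-2\alpha-1}(1+|j|/m)^{-2r-2}.$$

Then $\mathbb E\|\eta\|^2\le Cc_1m^{-2\alpha}$ and $\mathbb E\|\eta^{(r)}\|^2\le Cc_1m^{2r-2\alpha}$. Fix $c_1$ small enough that the law of $\eta$ lies in $\mathcal E(\alpha,L)$. By Parseval's identity, for $f\in C_c^{r+1}(0,1)$,

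$$\|f\|_\eta^2\le Cm^{2\alpha+1}\big(\|f\|^2+m^{-2r-2}\|f^{(r+1)}\|^2\big).\tag{11}$$

• *Neighbouring hypotheses.* Let $\theta$ and $\theta'$ differ only in coordinate $k$. Put $U_i=u^TX_i$ and $V_i=\sup_t|U_i(t)|^2+\|D_{u,i}\|_{C^{r+1}}^2$. By $(\mathcal A_J)$ and $(\mathcal A_D)$, $\mathbb EV_1<\infty$.

With probability at least some $p_0>0$, independent of $N$ and $k$, none of the $U_i$ jumps in $I_k$. Indeed, the number of such jumps is Poisson with bounded mean in case (b), and is zero in case (c). By Markov's inequality, with probability at least $p_0/2$ we have in addition $\sum_iV_i\le2N\,\mathbb EV_1/p_0$. On this event, $\phi_kU_i\in C_c^{r+1}(0,1)$, and (11) with Leibniz's rule gives

$$\|\phi_kU_i\|_\eta^2\le Cm^{2\alpha+1}V_i.\tag{12}$$

By the Cameron–Martin formula, the Kullback divergence between the two laws of the responses, given the covariates, is then

$$\frac{\beta^2}2\sum_{i=1}^N\|\phi_kU_i\|_\eta^2\le C\beta^2Nm^{2\alpha+1}\le Cc_0.$$

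Choose $c_0$ so that this is at most $1/2$. By Pinsker's inequality, the conditional total variation distance is at most $1/2$ on this event. The law of the covariates does not depend on $\theta$. So the total variation distance between the two laws of the whole sample is at most $1-p_0/4$.

• *Conclusion.* Assouad's lemma ([18], Theorem 2.12) states that if all neighbouring laws are within total variation $1-p$, then every estimator of $\theta$ has maximal expected Hamming loss at least $mp/2$. The functions $\phi_ku$ are orthonormal and $\|\cdot\|_\Gamma\ge c\|\cdot\|$. Hence $\mathcal R_N\ge cm\beta^2$, which is (10). $\square$

Finally, the two noises of Corollary 1 in [4] have covariances $1+\min(t,t')$ and $e^{-|t-t'|/2}$. Both satisfy $\mathbb E(\eta(t)-\eta(t'))^2\le|t-t'|$, so their laws belong to $\mathcal E(1/2,2)$. For $f\in C_c^1(0,1)$, the quantity $\|f\|_\eta^2$ equals $\|f'\|^2$ and $\|f'\|^2+\|f\|^2/4$ respectively. Thus (12) holds with $\alpha=1/2$, which proves the statement made after Theorem 4.
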